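\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{AR(1) processes with second-chaos noise: an elementary proof of the
Berry--Esseen bound for the quadratic variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We give a short proof of the theorem of Douissi,
Es-Sebaiy, Alshahrani and Viens that the quadratic variation of an AR(1) process
with second-chaos innovations approaches the normal law at speed $n^{-1/2}$ in
total variation. Two integrations by parts for the chi-squared law take the place
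of the Malliavin calculus and of all contraction estimates. The resulting bound is
at most $112/\sqrt{n(1-a_1^2)}$, where $a_1$ is the autoregressive coefficient,
whatever the noise. We also correct the asymptotic variance in the original
statement.

\medskip
\noindent\textbf{Key words:} Berry--Esseen bound; total variation; Stein kernel;
Poincar\'e inequality; quadratic form; time series

\section{Introduction}

The simplest moment estimators for an autoregressive process are functions of its
empirical second moment. To use them at a given sample size, one needs to know how
far this statistic is from being normal. Douissi, Es-Sebaiy, Alshahrani and Viens
\cite{DEAV} studied this question in total variation for innovations in the second
Wiener chaos, a class which contains the centered chi-squared, exponential and
Gumbel laws. The purpose of this paper is to derive their main theorem from
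one-variable calculus. We first recall the available methods, and then describe
the result and its proof.

\subsection{Normal approximation of quadratic functionals: earlier work}

The proof in \cite{DEAV} splits the statistic into a second-chaos and a
fourth-chaos term, whose variances are computed separately. A Malliavin--Stein
inequality for such sums \cite[Theorem 8]{DEAV} then reduces the problem to five
contraction quantities, each estimated as a quadruple sum
\cite[Lemmas 11--13]{DEAV}. Es-Sebaiy \cite{E} extended that inequality to any
finite sum of chaoses, with the same contractions left to estimate. We know of no
other published proof of the theorem.

Our argument belongs to a different tradition. Bounding the total variation
distance by means of a Stein kernel goes back to Stein \cite{S} and to Cacoullos,
Papathanasiou and Utev \cite{CPU}. The idea of controlling the variance of the
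kernel by a Poincar\'e inequality, so that an operator norm appears, is
Chatterjee's \cite{C}, and it is the closest antecedent of our proof. His theorem
concerns Lipschitz images of Gaussian variables, which excludes the chi-squared
law. Its versions on Wiener space \cite{NPR,V} rest on the Ornstein--Uhlenbeck
semigroup and require estimates on second Malliavin derivatives. For quadratic
forms in independent variables, G\"otze and Tikhomirov \cite{GT} bound the
Kolmogorov distance in terms of the operator norm, and Privault and Serafin
\cite{PS} give total variation bounds for forms without diagonal. Stein kernels of
general nonlinear statistics are used by Dung \cite{D}. We do not rely on any of
these results.

\subsection{The result, and the idea of its proof}

Consider $Y_n=a_0+a_1Y_{n-1}+\varepsilon_n$ with $|a_1|<1$, where the
$\varepsilon_n$ are i.i.d.\ in the second chaos, and let
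$Q_n=n^{-1}\sum_{i\le n}(Y_i-\E Y_i)^2$. Theorem \ref{main} below implies that,
for all $n\ge1$,
\[
d_{TV}\left(\frac{\sqrt n\,(Q_n-\E Q_n)}{\sqrt\ell},\,\mathcal N(0,1)\right)
\le\frac{112}{\sqrt{n(1-a_1^2)}},
\]
where $\ell=\lim n\Var Q_n$ is given in (\ref{ell}). This is
\cite[Theorem 10]{DEAV}, under the same hypotheses, with one necessary change. The
variance printed there is too small, and the statement is false with that
normalization (Remark \ref{correction}). The constant in Theorem \ref{main} never
exceeds the one printed in \cite{DEAV} (Remark \ref{constants}). All references to
\cite{DEAV} are to the arXiv version of July 2019.

The simplification comes from the choice of coordinates. The statistic $Q_n$ has
degree four in the underlying Gaussian variables, but it is a quadratic form in
their centered squares. In these coordinates, one integration by parts gives an
explicit Stein kernel, and another gives a Poincar\'e inequality which bounds its
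variance. The dependence structure of the process then enters only through the
variance of $Q_n$ and the norm of one matrix.

Section \ref{prelim} proves the two lemmas we need, and Section \ref{model} writes
$Q_n$ as a quadratic form. Section \ref{variance} computes $\ell$, and Section
\ref{BE} proves the theorem. Section \ref{estim} records the effect of the
corrected variance on parameter estimation.

\section{Preliminaries}\label{prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and
$\|V\|_2=(\E|V|^2)^{1/2}$ for a random variable or vector $V$. Throughout, $N$ is
standard normal, with density $\varphi$.

\medskip
\noindent$\bullet$ \textbf{Total variation and Stein kernels.} By regularity of
Borel measures,
\begin{equation}\label{TV}
d_{TV}(X,N):=\sup_{A\text{ Borel}}|\mathbf P(X\in A)-\mathbf P(N\in A)|
=\sup_h|\E h(X)-\E h(N)|,
\end{equation}
where $h$ ranges over the continuous functions from $\R$ to $[0,1]$. The next lemma
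is classical \cite{S,CPU}, and is usually quoted with an extra factor $2$.

\begin{lemma}\label{stein}
Let $X,\tau\in L^2(\Omega)$ satisfy $\E[Xf(X)]=\E[\tau f'(X)]$ for every $C^1$
function $f$ with bounded derivative. Then $d_{TV}(X,N)\le\E|1-\tau|$.
\end{lemma}

\begin{proof}
Take $h$ as in (\ref{TV}) and put $c=\E h(N)$. The function
$f(x)=\varphi(x)^{-1}\int_x^\infty(c-h)\varphi$ is $C^1$ and solves
$f'(x)-xf(x)=h(x)-c$. For $x\ge0$, this equation reads
\[
f'(x)=h(x)-\big((1-\theta)c+\theta\,\E[h(N)\mid N>x]\big),\qquad
\theta=x\,\mathbf P(N>x)/\varphi(x)\in[0,1].
\]
So $f'(x)$ is a difference of two numbers in $[0,1]$. The case $x<0$ is symmetric.
Hence $|f'|\le1$, and $|\E h(X)-c|=|\E[(1-\tau)f'(X)]|\le\E|1-\tau|$.
\end{proof}

\noindent$\bullet$ \textbf{Chi-squared variables.} Let $Z_1,\dots,Z_d$ be
independent standard normals, and set $\eta_i=Z_i^2$ and $\xi_i=\eta_i-1$. The
first four moments of $\eta_i$ are $1,3,15,105$, so that $\E\xi_i^2=2$ and
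$\E\xi_i^4=60$. By independence,
\begin{equation}\label{moments}
\E\Big(\sum c_i\xi_i\Big)^2=2\sum c_i^2,\qquad
\E\Big(\sum c_i\xi_i\Big)^4=12\Big(\sum c_i^2\Big)^2+48\sum c_i^4 .
\end{equation}
These formulas extend to square-summable sequences $(c_i)$, since they show that
the partial sums are Cauchy in $L^4$.

\medskip
\noindent$\bullet$ \textbf{Two integrations by parts.} All derivatives below are
with respect to $\xi=(\xi_1,\dots,\xi_d)$. Part (a) of the next lemma is the usual
Stein identity for the gamma law. For part (b) we use the argument that Bobkov and
Ledoux \cite{BL} give for the exponential law.

\begin{lemma}\label{chi}
(a) If $H=H(\xi)$ is $C^1$, and $H$ and $\nabla H$ grow at most polynomially, then
$\E[\xi_iH]=2\,\E[\eta_i\,\partial_iH]$.

(b) If $H$ is a polynomial in $\xi$, then $\sqrt{\Var H}\le4\|\nabla H\|_2$.
\end{lemma}

\begin{proof}
The density of $\eta_i$ is $\rho(y)=(2\pi y)^{-1/2}e^{-y/2}$ on $(0,\infty)$. Since
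$(y-1)\rho=-(2y\rho)'$, integrating by parts in the $i$th variable gives (a).

For (b), note that $\rho\le(1+1/y)\rho=-2\rho'$. So a polynomial $g$ with $g(0)=0$
satisfies
\[
\int g^2\rho\le-2\int g^2\rho'=4\int gg'\rho
\le4\Big(\int g^2\rho\Big)^{1/2}\Big(\int g'^2\rho\Big)^{1/2},
\]
where the boundary term at $0$ vanishes because $g^2\rho=O(y^{3/2})$. Thus
$\Var g(\eta_i)\le16\,\E g'(\eta_i)^2$, and this inequality is unaffected by adding
a constant to $g$. Apply it to each term of the Efron--Stein inequality
\cite[Theorem 3.1]{BLM}, which states that
$\Var H\le\sum_i\E\Var(H\mid\xi_j,\,j\ne i)$ for any square-integrable function $H$
of independent variables.
\end{proof}

\section{The model}\label{model}

\subsection{Definition}

Let $(Z_{k,\delta})_{k,\delta\ge1}$ be independent standard normals, and
$\xi_{k,\delta}=Z_{k,\delta}^2-1$. As in \cite{DEAV}, we set
\begin{equation}\label{AR}
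Y_0=y_0,\qquad Y_k=a_0+a_1Y_{k-1}+\varepsilon_k,\qquad
\varepsilon_k=\sum_{\delta\ge1}\sigma_\delta\,\xi_{k,\delta},
\end{equation}
where $y_0,a_0,a_1,\sigma_\delta$ are real, $|a_1|<1$, and
$0<\sum\sigma_\delta^2<\infty$. We abbreviate
\[
a=a_1,\qquad b=1-a_1^2,\qquad S_2=\sum_\delta\sigma_\delta^2,\qquad
S_4=\sum_\delta\sigma_\delta^4 .
\]
By (\ref{moments}), $\E\varepsilon_k^2=2S_2$ and
$\Var(\varepsilon_k^2)=8S_2^2+48S_4$.

\subsection{Quadratic variation}

The centered process $X_k=Y_k-\E Y_k$ satisfies $X_0=0$ and
$X_k=aX_{k-1}+\varepsilon_k$. In particular $\E X_k^2=2S_2(1-a^{2k})/b$, with the
convention $0^0=1$. We study
\[
Q_n=\frac1n\sum_{k=1}^nX_k^2,\qquad F_n=n(Q_n-\E Q_n).
\]

Suppose for the rest of this subsection that $\sigma_\delta=0$ for $\delta>p$. Then
$(X_1,\dots,X_n)=B\xi$, where $\xi=(\xi_{k,\delta})_{k\le n,\,\delta\le p}$ and the
linear map $B$ sends $x\in\R^{np}$ to the solution $y\in\R^n$ of
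\[
y_k=ay_{k-1}+e_k,\qquad y_0=0,\qquad e_k=\sum_{\delta\le p}\sigma_\delta x_{k,\delta}.
\]
The triangle inequality gives $|y|\le|a|\,|y|+|e|$, and the Cauchy--Schwarz
inequality gives $|e|^2\le S_2|x|^2$. Therefore, with $M=B^{\mathsf T}B$,
\begin{equation}\label{form}
F_n=\langle\xi,M\xi\rangle-2\tr M,\qquad\|M\|\le\frac{S_2}{(1-|a|)^2}.
\end{equation}

\section{Asymptotic variance of the quadratic variation}\label{variance}

The variance follows from a standard martingale decomposition of sample second
moments (compare \cite{PhS}). Define
\begin{equation}\label{ell}
\ell=\frac{48S_4}{b^2}+\frac{8(1+a^2)S_2^2}{b^3}.
\end{equation}

\begin{proposition}\label{var}
For all $n\ge1$, we have $0\le1-\E F_n^2/(n\ell)\le3/(nb)$.
\end{proposition}

\begin{proof}
Squaring the recursion for $X_k$ gives
\[
X_k^2-\E X_k^2=a^2(X_{k-1}^2-\E X_{k-1}^2)+D_k,\qquad
D_k=\varepsilon_k^2-2S_2+2aX_{k-1}\varepsilon_k .
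\]
Hence $bF_n=\sum_{k=1}^n(1-a^{2(n-k+1)})D_k$. The $D_k$ are martingale differences,
so they are orthogonal. Since $X_{k-1}$ is centered and independent of
$\varepsilon_k$,
\[
\E D_k^2=48S_4+8S_2^2+\frac{16a^2S_2^2}{b}\,(1-a^{2(k-1)}),
\]
which lies between $(1-a^{2(k-1)})b^2\ell$ and $b^2\ell$. Using
$(1-x)^2(1-y)\ge1-2x-y$ for $x,y\in[0,1]$, we obtain
\[
n\ge\frac{\E F_n^2}{\ell}\ge\sum_{k=1}^n\big(1-2a^{2(n-k+1)}-a^{2(k-1)}\big)
\ge n-\frac3b.\qedhere
\]
\end{proof}

\begin{remark}\label{correction}
Theorems 6 and 10 of \cite{DEAV} have
$l_1+l_2=36S_4/b^2+4(1+a^2)S_2^2/b^3$ in place of $\ell$. This is at most
$3\ell/4$, so it is never the limiting variance. For a direct check, take $a=0$ and
$\varepsilon_k=\xi_{k,1}$. Then $Q_n$ is an average of i.i.d.\ variables with
variance $60-4=56=\ell$, whereas $l_1+l_2=40$. The discrepancy comes from the
symmetrization identity in the proof of \cite[Proposition 4]{DEAV}. Its two terms
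carry the weights $4$ and $4$, but the $4!$ permutations split as $8$ and $16$.
With the latter weights, that computation also gives $\ell$.
\end{remark}

\section{Berry--Esseen bound for the quadratic variation}\label{BE}

We first treat an arbitrary quadratic form in the variables $\xi_1,\dots,\xi_d$ of
Section \ref{prelim}.

\begin{theorem}\label{quad}
Let $M$ be a real symmetric $d\times d$ matrix and
$F=\langle\xi,M\xi\rangle-2\tr M$. For every $s>0$,
\[
d_{TV}(F/s,N)\le\frac{110\,\|M\|\,\|F\|_2}{s^2}+\Big|1-\frac{\E F^2}{s^2}\Big| .
\]
\end{theorem}

\begin{proof}
Put $m_i=M_{ii}$ and $r_i=(\sum_jM_{ij}^2)^{1/2}$, so that $|m_i|\le r_i\le\|M\|$.
Define the random vectors $L,P,W$ by
\[
L=M\xi,\qquad P_i=(L_i+m_i)^2-m_i^2=L_i(L_i+2m_i),\qquad W_i=\eta_i(L_i+m_i).
\]

\emph{Step 1: a Stein kernel.} Let $f$ be $C^1$ with bounded derivative. We have
$\partial_iF=2L_i$ and $\partial_iL_i=m_i$, so Lemma \ref{chi}(a) with
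$H=(L_i+2m_i)f(F)$ gives
\[
\E[\xi_i(L_i+2m_i)f(F)]=2m_i\,\E[\eta_if(F)]+4\,\E[\eta_iP_if'(F)].
\]
Move the first term on the right to the left, use $\eta_i-\xi_i=1$, and sum over
$i$. Since $F=\sum_i(\xi_iL_i-2m_i)$, the result is
\begin{equation}\label{kernel}
\E[Ff(F)]=\E[Tf'(F)],\qquad T=4\sum_i\eta_iP_i .
\end{equation}
Taking $f(x)=x$ shows that $\E T=\E F^2$. By Lemma \ref{stein} with $\tau=T/s^2$,
it remains to prove that $\sqrt{\Var T}\le110\|M\|\,\|F\|_2$.

\emph{Step 2: its variance.} Differentiating $T$ gives $\nabla T=4P+8MW$. By Lemma
\ref{chi}(b),
\begin{equation}\label{grad}
\sqrt{\Var T}\le16\|P\|_2+32\|M\|\,\|W\|_2 .
\end{equation}
Now $L_i+m_i=m_i\eta_i+R_i$, where $R_i=\sum_{j\ne i}M_{ij}\xi_j$ is centered,
independent of $\eta_i$, and has variance $2(r_i^2-m_i^2)$. The moments of $\eta_i$
therefore give
\begin{align*}
\E F^2=\E T&=4\sum_i\big(15m_i^2+2(r_i^2-m_i^2)-m_i^2\big)=\sum_i(8r_i^2+48m_i^2),\\
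\|W\|_2^2&=\sum_i\big(105m_i^2+6(r_i^2-m_i^2)\big)=\sum_i(6r_i^2+99m_i^2)\le2\,\E F^2 .
\end{align*}
By (\ref{moments}), $\E L_i^2=2r_i^2$ and $\E L_i^4\le60r_i^4$. Hence
$\|P_i\|_2\le(\sqrt{60}+2\sqrt2)\,r_i^2\le11\|M\|r_i$, and
\[
\|P\|_2^2\le121\|M\|^2\sum_ir_i^2\le16\|M\|^2\,\E F^2 .
\]
So (\ref{grad}) is at most $(64+32\sqrt2)\|M\|\,\|F\|_2\le110\|M\|\,\|F\|_2$.
\end{proof}

The main theorem follows by inserting (\ref{form}) and Proposition \ref{var}.

\begin{theorem}\label{main}
In the model (\ref{AR}), let $K=S_2\sqrt b\,/\big((1-|a|)^2\sqrt\ell\,\big)$. For
all $n\ge1$,
\begin{equation}\label{bound}
d_{TV}\left(\frac{\sqrt n\,(Q_n-\E Q_n)}{\sqrt\ell},\,N\right)
\le\frac{110K+2}{\sqrt{nb}}\le\frac{112}{\sqrt{n(1-a_1^2)}} .
\end{equation}
In particular, $\sqrt n\,(Q_n-\E Q_n)$ converges in law to $\mathcal N(0,\ell)$.
\end{theorem}

\begin{proof}
Assume first that only finitely many $\sigma_\delta$ are nonzero. Apply Theorem
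\ref{quad} to (\ref{form}) with $s^2=n\ell$. Proposition \ref{var} gives
$\|F_n\|_2\le s$, and
\[
d_{TV}(F_n/s,N)\le\frac{110\|M\|}{\sqrt{n\ell}}+\frac3{nb}
\le\frac{110K}{\sqrt{nb}}+\frac3{nb}.
\]
Since $d_{TV}\le1$, the last term can be replaced by
$\min(1,3/(nb))\le2/\sqrt{nb}$. This is the first inequality in (\ref{bound}).

In general, replace $\sigma_\delta$ by $0$ for $\delta>p$, and let $p\to\infty$
with $n$ fixed. Each truncated $X_k$ converges to $X_k$ in $L^2$, so the truncated
$F_n$ converges to $F_n$ in $L^1$. The constants $\ell$ and $K$ converge as well.
The inequality thus passes to the limit for each continuous $h$ in (\ref{TV}).

Finally, $K\le1$ because $\ell\ge8(1+a^2)S_2^2/b^3$ gives
$K^2\le(1+|a|)^4/(8(1+a^2))$, while $(1+|a|)^2\le\min(4,\,2(1+a^2))$.
\end{proof}

\begin{remark}\label{constants}
Nothing is lost in the constant: $(110K+2)/\sqrt b$ is at most the constant $C_0$
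printed in \cite[Theorem 10]{DEAV}. To see this, put $t=1+a^2$ and
$u=b^3\ell/S_2^2$. Then $K=(1+|a|)^2/\sqrt u$, and $S_4\le S_2^2$ gives
$u\le96-40t\le56$. Keeping only the term of $C_0$ that contains
$C_{4,2}=\sqrt{24}\,S_2^2b^{-7/2}$, and using $l_1+l_2\le3\ell/4$, we find
\[
C_0\ge\frac{4\sqrt2\cdot36\sqrt3\,C_{4,2}}{l_1+l_2}\ge\frac{2304}{u\sqrt b}.
\]
On the other hand, $(Ku)^2=(1+|a|)^4u\le4t^2(96-40t)<19^2$, the maximum in $t$
being at $8/5$. Hence $(110K+2)u\le110\cdot19+112<2304$.
\end{remark}

\section{Application: estimation of the mean-reversion parameter}\label{estim}

Suppose that $\varepsilon_k=\sigma\xi_{k,1}$ with $\sigma\ne0$ known, and that
$a\ne0$. The estimator of $|a|$ proposed in \cite[Section 6]{DEAV} is
$\hat a_n=g(Q_n)$, where $g(x)=\sqrt{1-2\sigma^2/x}$ for $x>2\sigma^2$; we set
$g=0$ elsewhere. With $\mu=2\sigma^2/b$, we have $\E Q_n=\mu+O(1/n)$, $g(\mu)=|a|$
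and $g'(\mu)=b^2/(4\sigma^2|a|)$. Here $\ell=8\sigma^4(7-5a^2)/b^3$, so Theorem
\ref{main} and the delta method give
\[
\sqrt n\,(\hat a_n-|a_1|)\ \xrightarrow{\ \text{law}\ }\
\mathcal N\left(0,\ \frac{(1-a_1^2)(7-5a_1^2)}{2a_1^2}\right).
\]
The factor $7-5a_1^2$ replaces the factor $5-4a_1^2$ of \cite{DEAV}.

\end{document}
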